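# A Square-Root Law for Side-Information Privacy, with Exact Gaussian Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In privacy-constrained remote source coding, the description need not add to the leakage *rate* when the secret and the eavesdropper's observation are degraded versions of the decoder's side information. We ask how much it must leak in total. Consider a scalar Gaussian source under quadratic distortion, with stochastic encoding and with the decoder's side information as the secret. At every nontrivial distortion and every rate above the Wyner–Ziv rate, we show that the minimum total leakage is $c\sqrt n+o(\sqrt n)$. We find $c>0$ in closed form under both the average and the excess distortion criterion. For finite alphabets satisfying a Markov condition and a positivity condition, we prove a lower bound of order $\sqrt n$ and determine the rate-distortion region in which the total leakage can vanish.

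## I. Introduction

A description of some data is often stored in public and later decoded with the help of a private record. Since the record is correlated with the data, the description may expose it.

Kittichokechai and Caire [1] modeled such situations as remote source coding with a secret $Y_s$, decoder side information $Y$, and eavesdropper side information $Z$. Their Corollary 1 shows that if $X-Y-(Y_s,Z)$, then the description adds nothing to the leakage rate, at any point of the Wyner–Ziv region [2]. The basic case $Y_s=Y$ is the side-information privacy of Tandon, Sankar and Poor [3].

These results bound the leakage by $o(n)$. For wiretap channels and key agreement, such a guarantee can be improved to $o(1)$ at no cost [4]. We ask whether this is so here and, if not, what the least total leakage is.

Our main result, Theorem 3, gives the exact leading term for a scalar quadratic Gaussian source with $Y_s=Y$ and stochastic encoding. It is of order $\sqrt n$, and its coefficient decreases strictly with the rate. Under the excess distortion criterion, we attain it by describing the source more accurately than required and then hiding the description in many nested lists. For finite alphabets, under a positivity condition, we show that the order $\sqrt n$ arises when $Y$ and $(Y_s,Z)$ are equally informative about $X$, unless a perfectly private test channel meets the requirements.

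The closest results we know are the following.

- Hayashi and Tan [5] found second-order asymptotics of the leakage of hash functions, with no reconstruction requirement.
- The works [6], [7] bound from above the divergence between the output of a good channel code and the capacity-achieving law. We need lower bounds on a similar divergence, with no decodable codeword assumed.
- Recent second-order results for Wyner–Ziv coding and key generation [8], [9] concern the description rate and the key length.
- Vanishing total leakage is obtained in [10] from a large shared key. Single-letter perfect privacy is studied in [11], [12].

We borrow the likelihood encoder [13], soft covering [14], and the derivative behind the area theorem [15]. One step of our Gaussian converse is a pathwise form of the single-crossing property of the MMSE [16]. Another is in the spirit of the martingale approach to Gaussian isoperimetry [17].

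*Notation:* Logarithms are natural, $i(\cdot\,;\cdot)$ is the information density, $h_2$ is the binary entropy, and $a^\pm=\max\{\pm a,0\}$. The variable $G$ is standard normal, with density $\phi$ and distribution function $\Phi$. We put
$$\Psi(z)=E(G+z)^+=z\Phi(z)+\phi(z),\qquad \psi(p)=\Psi(\Phi^{-1}(p)).$$
A term $o_P(1)$ tends to zero in probability. Other notation follows [18].

## II. Total Leakage in Remote Source Coding

### A. Problem Formulation

Let $(X^n,Y_p^n,S^n,Y^n,Z^n)$ be i.i.d., where $Y_p$ is the public attribute and $S=Y_s$ is the secret. In this section all alphabets, including the reconstruction alphabet, are finite. The distortion $d$ is finite-valued, and $d^{(n)}$ is its per-letter average.

**Definition 1.** An $(R,n)$-code consists of

- a possibly stochastic encoder, which maps $X^n$ to a message $W$ taking at most $e^{nR}$ values;
- a decoder, which maps $(W,Y^n)$ to $\hat Y_p^n$.

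Its *total leakage* is
$$\Lambda=I(S^n;W|Z^n)=I(S^n;W,Z^n)-nI(S;Z).\qquad\lozenge$$

**Definition 2.** $\Lambda_n(R,D)$ is the infimum of $\Lambda$ over $(R,n)$-codes with $E\,d^{(n)}(Y_p^n,\hat Y_p^n)\le D$. Likewise, $\Lambda_n(R,D,\epsilon)$ is the infimum subject to $\Pr\{d^{(n)}(Y_p^n,\hat Y_p^n)>D\}\le\epsilon$. $\lozenge$

Let $V$ be finite-valued with $V-X-(Y_p,S,Y,Z)$. We call $V$ *feasible* for $(R,D)$ if, for some function $g$,
$$I(X;V|Y)\le R,\qquad E\,d(Y_p,g(V,Y))\le D,$$
and *strictly feasible* if both inequalities are strict. Define
$$\beta(R,D)=\min_{V\text{ feasible}}I(S;V|Z),$$
with $\min\emptyset=\infty$. By the support lemma, $|\mathcal V|\le|\mathcal X|+2$ suffices. Hence the minimum is attained and the set $\{\beta=0\}$ is closed.

### B. Results

**Theorem 1 (Lower bound).** Suppose that $I(X;Y|S,Z)=0$ and that, for some $\mu\in(0,1/2]$,
$$P(s|x,z)\ge\mu\quad\text{for all $s$, whenever }P(x,z)>0.\tag{1}$$
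Then for every $n$,
$$\Lambda_n(R,D)\ge\frac{\mu^2\beta(R,D)^2}{4\log(1/\mu)}\sqrt n-1 .$$

*Proof:* See Appendix A. The log-likelihood ratio whose mean is $\Lambda$ must fluctuate on the scale $\sqrt n$, while its negative part has bounded mean. ∎

**Theorem 2 (Upper bounds).** Let $V$ be strictly feasible for $(R,D)$.

(a) If $I(S;V|Z)=0$ or $I(V;S,Z)<I(V;Y)$, then $\Lambda_n(R,D)\to0$ exponentially.

(b) If $I(V;S,Z)=I(V;Y)$, then $\Lambda_n(R,D)=O(\sqrt n)$.

*Proof:* This is an application of the likelihood encoder; see Appendix B. ∎

We now return to the sources of [1, Corollary 1].

**Corollary 1.** Suppose that $X-Y-(S,Z)$ and that some $V$ is strictly feasible for $(R,D)$.

(i) If $I(X;Y|S,Z)>0$, then $\Lambda_n(R,D)\to0$ exponentially.

(ii) If $I(X;Y|S,Z)=0$, (1) holds and $\beta(R,D)>0$, then $\Lambda_n(R,D)=\Theta(\sqrt n)$.

*Proof:* The Markov chain gives $I(V;Y)-I(V;S,Z)=I(V;Y|S,Z)\ge0$, so (ii) follows from Theorems 1 and 2. For (i), append to $V$ a copy of $X$ that is erased with probability $1-\delta$. For small $\delta>0$ the result is still strictly feasible, and the difference above is at least $\delta I(X;Y|S,Z)>0$. ∎

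**Corollary 2.** Under the hypotheses of Theorem 1, the closure of the set of $(R,D)$ with $\Lambda_n(R,D)\to0$ is $\{(R,D):\beta(R,D)=0\}$. The same holds with $o(\sqrt n)$ leakage in place of vanishing leakage.

*Proof:* Theorem 1 excludes $\beta>0$. If $\beta(R,D)=0$, then Theorem 2(a) applies at $(R+\delta,D+\delta)$ for every $\delta>0$. ∎

### C. Binary Example

Let $Y_p=X$ be a uniform bit and let $Y$ be its output through a BSC($p$), $0<p<1/2$. Take $Z=\emptyset$, Hamming distortion $0<D<p$, and any rate above the Wyner–Ziv rate.

If $S$ is the output of a BSC($q$) with input $Y$ and $0<q\le1/2$, the leakage vanishes exponentially. If $S=Y$, any $V$ independent of $S$ is also independent of $X$, and so cannot reach distortion $D$. Thus $\beta>0$ and the leakage is $\Theta(\sqrt n)$. The leakage rate is zero in both cases.

## III. Quadratic Gaussian Sources

### A. Exact Leakage

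Let $X\sim\mathcal N(0,1)$ and let $Y$ be $X$ plus independent $\mathcal N(0,\tau)$ noise, $\tau>0$. Take $Y_p=X$, $S=Y$, and quadratic distortion. Either $Z=\emptyset$, or $Z$ is $Y$ plus independent Gaussian noise of positive variance. Put
$$\lambda=\frac1{1+\tau},\qquad D_0=\tau\lambda,\qquad x_R=\lambda(1-e^{-2R}),\qquad \mathsf V(R)=x_R-\frac{x_R^2}{2}.$$
Here $D_0$ is the distortion achieved with no message.

**Theorem 3.** Let $0<D<D_0$, $\ \frac12\log(D_0/D)<R<\infty$ and $0<\epsilon<1$. Set
$$\theta=\frac{1-D/D_0}{1-e^{-2R}}\in(0,1).$$
Then
$$\lim_{n\to\infty}\frac{\Lambda_n(R,D)}{\sqrt n}=\sqrt{\mathsf V(R)}\;\psi(\theta),\tag{2}$$
$$\lim_{n\to\infty}\frac{\Lambda_n(R,D,\epsilon)}{\sqrt n}=\theta\sqrt{\mathsf V(R)}\;\psi(1-\epsilon).\tag{3}$$

*Proof:* Achievability is proved in Appendix C and the converse in Appendix D. ∎

**Remark 1.** We have $\theta\sqrt{\mathsf V(R)}=\lambda(1-D/D_0)\sqrt{1/x_R-1/2}$. Also, $\psi$ is convex with $\psi(0^+)=0$, so $\psi(\theta)/\theta$ increases with $\theta$. Both limits therefore decrease strictly in $R$, and both stay bounded away from zero as $R\to\infty$. The limit (2) diverges as $R$ falls to the Wyner–Ziv rate. Neither limit depends on the noise in $Z$. $\lozenge$

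### B. The Optimal Codes

For (2), the encoder spends the whole rate on one description, which is decoded with probability about $\theta$. Otherwise the decoder uses $Y^n$ alone.

For (3), the decoding probability is prescribed, so the code must instead reduce the variance of the information density between the description and $Y^n$. Suppose we keep only a fraction $\theta$ of the available distortion reduction. Describing a fraction $\theta$ of the letters multiplies this variance by $\theta$. Hiding the description in many nested lists, each of which rarely fails to be resolved, multiplies it by $\theta^2$. The converse shows that this is optimal.

**Remark 2.** Our lower bounds cover deterministic encoders, but the upper bounds use private randomness at the encoder. We do not determine the exact constant for finite alphabets. $\lozenge$

## Appendix A: Proof of Theorem 1

Fix a code that meets $(R,D)$ and let
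$$F=\log\frac{P(S^n|W,Z^n)}{P(S^n|Z^n)}.$$
Then $EF=\Lambda$ and $Ee^{-F}\le1$. Hence $EF^-\le1/e$ and $E|F|\le\Lambda+1$.

Given $\mathcal G=\sigma(W,X^n,Z^n)$, the $S_i$ are independent with laws $P(\cdot|X_i,Z_i)$. Let $p_i$ be the conditional law of $S_i$ given $(W,Z^n,S^{n\setminus i})$. By (1), both $p_i$ and $P(\cdot|Z_i)$ take values in $[\mu,1]$. So changing one $S_i$ changes $F$ by at most $2\log(1/\mu)$. For $\tilde F=F-E[F|\mathcal G]$, the triangle and Efron–Stein inequalities give
$$E|\tilde F|\le2(\Lambda+1),\qquad E\tilde F^2\le n\log^2(1/\mu).$$

Put $T_i=1-P(S_i|Z_i)/P(S_i|X_i,Z_i)$ and $T=\sum_iT_i$. Given $\mathcal G$, the $T_i$ are independent, centered, and bounded by $1/\mu$. Thus $ET^4\le3n^2/\mu^4$.

By a change of measure, $E[FT_i]$ is the mean decrease of $F$ when $S_i$ is replaced by a fresh sample $S_i'\sim P(\cdot|Z_i)$. With $V_i=(W,Y^{n\setminus i})$,
$$\begin{aligned}E[FT_i]&=E\log\frac{p_i(S_i)}{P(S_i|Z_i)}-E\log\frac{p_i(S_i')}{P(S_i'|Z_i)}\\&\overset{(a)}\ge I(S_i;W,S^{n\setminus i},Z^{n\setminus i}|Z_i)\overset{(b)}\ge I(S_i;V_i|Z_i),\end{aligned}$$
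where (a) follows from Jensen's inequality and (b) from $X-(S,Z)-Y$.

We have $V_i-X_i-(Y_{p,i},S_i,Y_i,Z_i)$, and $\hat Y_{p,i}$ is a function of $(V_i,Y_i)$. Moreover, $nR\ge I(X^n;W|Y^n)\ge\sum_iI(X_i;V_i|Y_i)$. Time sharing therefore gives a feasible $V$, so $n\beta\le E[FT]=E[\tilde FT]$. Two applications of Cauchy–Schwarz yield
$$n^2\beta^2\le E|\tilde F|\,(E\tilde F^2)^{1/2}(ET^4)^{1/2}\le2\sqrt3\,(\Lambda+1)\,n^{3/2}\mu^{-2}\log(1/\mu).$$
This proves the theorem. ∎

## Appendix B: Proof of Theorem 2

We first give a coding lemma that also covers Gaussian sources. Let $\bar V$ be generated from $X^n$, with $I(\bar V;X^n)<\infty$. An *$M$-list* contains $\bar V$ at a uniformly random position, together with $M-1$ decoys drawn independently from $P_{\bar V}$.

The *threshold decoder* looks for a unique entry $v$ of the list with $i(v;Y^n)\ge\log M+\log n$. By Markov's inequality, some decoy passes this test with probability at most $1/n$.

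**Lemma 1.** Let $K,M$ be positive integers and $b$ a real number such that
$$\Delta:=\Pr\{i(\bar V;X^n)>b\}+\tfrac12\sqrt{e^b/(KM)}\le\tfrac12 .$$
There are a random codebook $\mathcal C$ with $K$ bins of size $M$, and an encoder that sends a bin index $W$, with the following properties. The joint law of the sources and the selected bin is within total variation $\Delta$ of that of the sources and an $M$-list. Moreover,
$$I(S^n;W|Z^n,\mathcal C)\le E\log\big(1+e^{i(\bar V;S^n,Z^n)}/M\big)+2\Delta\log K+2h_2(\Delta).\tag{4}$$
If $I(S^n;\bar V|Z^n)=0$, the first term on the right may be omitted.

*Proof:* Draw $KM$ codewords $v(w,j)$ independently from $P_{\bar V}$. Under the *ideal* law, $(W,J)$ is uniform and the sources have their conditional law given $\bar V=v(W,J)$. The actual encoder samples $(W,J)$ from its ideal posterior given $X^n$.

The actual and ideal laws are as far apart as their $X^n$-marginals. The soft-covering lemma [14, Sec. VII] states that this total variation distance has mean at most $\Delta$ over the codebook. Under the ideal law, averaged over $\mathcal C$, the selected bin is an $M$-list, and the leakage is at most
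$$E\log\frac1M\sum_je^{i(v(W,j);S^n,Z^n)}.$$
Jensen's inequality over the decoys bounds this by the first term in (4). If $\bar V-Z^n-S^n$, the ideal leakage is zero.

Finally, suppose $(W,A)$ and $(W',A')$ are coupled to differ with probability $\delta$. Conditioning on that event gives $|H(W|A)-H(W'|A')|\le\delta\log K+h_2(\delta)$. Apply this to $A=Z^n$ and $A=(S^n,Z^n)$, and average over $\mathcal C$. ∎

No shared randomness is needed. By Carathéodory's theorem, a mixture of three fixed codebooks has the same mean leakage and the same mean distortion, or excess distortion probability. The encoder draws one of the three and appends its label. We therefore always take $K=\lfloor e^{nR}/3\rfloor$.

To prove Theorem 2, let $\bar V=V^n$ and $b=n(I(V;X)+\delta)$, where $\delta>0$ is small. Use the threshold decoder followed by $g$. For each choice of $M$ below, $\Delta$ is exponentially small, because $R>I(V;X)-I(V;Y)$.

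If $I(V;Y)=0$, either hypothesis implies $I(S;V|Z)=0$. We then take $M=1$ and decode the only entry. Assume now that $I(V;Y)>0$.

For (a), take $M=\lceil e^{n(I(V;Y)-\delta)}\rceil$. The decoding error vanishes. The first term in (4) is either absent or exponentially small, by $\log(1+y)\le y^s/s$ for small $s>0$.

For (b), take $M=\lceil e^{nI(V;Y)-z\sqrt n}\rceil$. By Chebyshev's inequality, a large fixed $z$ makes the decoding error small enough to meet $D$. The first term in (4) is at most $E(i(V^n;S^n,Z^n)-\log M)^++\log2=O(\sqrt n)$. ∎

## Appendix C: Achievability in Theorem 3

A *description* is a random element $V$ generated from $X^k$, for some $k$, with $i(V;X^k)\in L^2$. Then $i(V;Y^k)\in L^2$ as well, since $e^{-i(V;Y^k)}$ and $e^{i(V;Y^k)-i(V;X^k)}$ have means at most one. Its rate, gain, dispersion and conditional dispersion are
$$r=\tfrac1kI(X^k;V|Y^k),\qquad\gamma=D_0-\tfrac1kE\big|X^k-E[X^k|V,Y^k]\big|^2,$$
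$$\nu=\tfrac1k\operatorname{Var}i(V;Y^k),\qquad\nu^\circ=\tfrac1kE\operatorname{Var}\big(i(V;Y^k)\,|\,X^k,V\big)\le\nu.$$
If $\gamma>0$, then $\nu^\circ>0$ and $I(V;Y^k)>0$. Otherwise $V$ would be independent of $Y^k$, and hence of $X^k$.

Given a description, let $\bar V$ consist of its outputs on $n/k$ successive blocks, and put $\iota=i(\bar V;Y^n)$. Any leftover letters are left uncoded, which does not affect the limits.

Given a list, run the threshold decoder. If it returns an entry, output the blockwise conditional mean based on that entry and $Y^n$. Otherwise output $\lambda Y^n$. Project the output onto the ball of radius $2\sqrt n$, so that the distortion is uniformly integrable. By the law of large numbers,
$$d^{(n)}\le D_0-\gamma\,\mathbf 1\{\iota\ge\log M+\log n\}+o_P(1).\tag{5}$$

The main step is to treat a list as a new description.

**Lemma 2.** Given a description with $\gamma>0$, and given $z\in\mathbb R$ and $\delta>0$, there is a description with
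$$r'\le r+\delta,\qquad\gamma'\ge\Phi(z)\gamma-\delta,\qquad\nu'\le\nu^\circ\operatorname{Var}[(G+z)^+]+\delta.$$

*Proof:* Let $n$ be a large multiple of $k$ and put $\bar\iota=E[\iota|X^n,\bar V]$. Let $\ell$ be the integer in $[0,n^2]$ nearest to $\bar\iota-z\sqrt{n\nu^\circ}$. Let $V'$ consist of $\ell$ and an $M$-list with $M=\lceil e^\ell\rceil$.

The variable $\bar\iota$ is an i.i.d. sum with positive mean and finite variance. Hence $(\bar\iota-E\bar\iota)^2/n$ is uniformly integrable, and the rounding and clipping error in $\ell$ is $o(\sqrt n)$ in $L^2$. The central limit theorem for $\iota-\bar\iota$ gives
$$(\iota-\ell)/\sqrt{n\nu^\circ}\to G+z\tag{6}$$
in distribution and in second moment. The bound on $\gamma'$ follows from (5). The bound on $r'$ follows from $I(X^n;V'|Y^n)\le I(X^n;\bar V,\ell|Y^n)\le nr+\log(n^2+1)$.

It remains to control $F=i(V';Y^n)$. Take the reference law under which $\ell$ is uniform and the entries are i.i.d. $P_{\bar V}$. With respect to this law, $V'$ has conditional density
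$$p(v'|y^n)=\frac{n^2+1}M\sum_{j=1}^Me^{i(v_j;y^n)}P(\ell\,|\,\bar V=v_j,Y^n=y^n)$$
and marginal density $p(v')\le n^2+1$. Let $\Sigma$ be the sum of $e^{i(v_j;Y^n)}/M$ over the decoys. Then
$$\iota-\log M+\log P(\ell|\bar V,Y^n)\le F\le(\iota-\ell)^++\log(1+\Sigma)+\log\frac{n^2+1}{p(V')}.$$

Each of $e^{-F}$, $1/P(\ell|\bar V,Y^n)$, $1+\Sigma$ and $1/p(V')$ has mean at most $n^2+1$. By Markov's inequality, the positive part of each of their logarithms is $O(\log n)$ in $L^2$. Thus
$$\|F-(\iota-\ell)^+\|_2=O(\log n),$$
and (6) gives the bound on $\nu'$. The same upper estimate with $X^n$ in place of $Y^n$ shows that $i(V';X^n)\in L^2$. ∎

**Lemma 3.** Let $\gamma_R=D_0(1-e^{-2R})$. For all $\alpha\in(0,1)$ and $\delta>0$, there is a description with
$$r<R,\qquad\gamma\ge\alpha\gamma_R-\delta,\qquad\nu\le\alpha^2\mathsf V(R)+\delta.$$

*Proof:* Start with $V$ equal to $X$ plus independent Gaussian noise, at a rate $r$ slightly below $R$. Its gain is $\gamma_r$.

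Given $(X,V)$, the density $i(V;Y)$ is a quadratic function $f$ of $Y-X$. Direct calculation gives $E[(f')^2]=-f''=\gamma_r/\tau^2$. A quadratic function of an $\mathcal N(0,\tau)$ variable has variance $\tau E[(f')^2]-\tau^2(f'')^2/2$. Since $\gamma_r/\tau=x_r$, we get $\nu^\circ=\mathsf V(r)\le\mathsf V(R)$.

Now apply Lemma 2 a large number $L$ of times, with $z>0$ determined by $\Phi(z)^L=\alpha$. Put $\eta=1-\Phi(z)$. Write $(G+z)^+=G+z+(G+z)^-$ and use $\operatorname{Cov}(G,(G+z)^-)=-\eta$. Since $\Pr\{G>z+s\}\le\eta e^{-zs}$ for $s\ge0$,
$$\operatorname{Var}[(G+z)^+]\le1-2\eta+E[((G+z)^-)^2]\le1-2\eta+2\eta/z^2.$$
As $L\to\infty$, we have $z\to\infty$ and $L\eta\to\log(1/\alpha)$. The $L$th power of the right side therefore tends to $\alpha^2$. Choose $L$ first, and then make the errors in Lemma 2 small enough. ∎

To obtain a code, apply Lemma 1 to a description with $r<R$ and $\gamma>0$, taking
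$$M=\lceil\exp(E\iota-z\sqrt{n\nu})\rceil,\qquad b=I(\bar V;X^n)+n(R-r)/2.$$
Chebyshev's inequality gives $\Delta=O(1/n)$. Since $i(\bar V;S^n,Z^n)=\iota$, (4) and the central limit theorem give
$$\Lambda\le\sqrt{n\nu}\,\Psi(z)+o(\sqrt n).$$
The event in (5) has probability tending to $\Phi(z)$.

Note that $D_0-D=\theta\gamma_R$. For (2), take $\Phi(z)$ slightly above $\theta$, and then $\alpha$ close to one. For (3), take $\Phi(z)$ slightly above $1-\epsilon$ and $\alpha$ slightly above $\theta$. With $\delta$ small, (5) shows that the distortion constraint holds for all large $n$. Letting the slacks tend to zero proves both upper bounds. ∎

## Appendix D: Converse in Theorem 3

We represent the leakage as the mean of an almost nonnegative martingale and bound its volatility from below. The following lemma turns this into a bound on the mean.

**Lemma 4.** For each $n$, let $N_t$ and $\pi_t\in[0,1]$ be continuous martingales on $[0,\tau]$ in a common filtration. Let $N$ have quadratic variation $\int_0^t\sigma_s^2ds$, with $\sigma_s\ge0$. Let $h_t\ge0$ be progressively measurable and bounded uniformly in $n$. Suppose that, for some $v>0$ and $p\in(0,1)$,
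$$EN_\tau^-\to0,\qquad E\int_0^\tau(h_t\pi_t-\sigma_t)^+dt\to0,$$
$$\Pr\Big\{\int_0^\tau h_t^2dt<v\Big\}\to0,\qquad\liminf E\pi_0\ge p.$$
Then $\liminf EN_0\ge\sqrt v\,\psi(p)$.

*Proof:* For $y,s>0$, let $U(y,s)=\Phi(z)$, where $\Psi(z)=y/\sqrt s$. Put $U=1$ for $s\le0$. Since $\Psi'=\Phi$,
$$U_{yy}=-\frac{\phi(z)\Psi(z)^3}{y^2\Phi(z)^3}\le0,\qquad U_s=\tfrac12U^2U_{yy}.$$
Fix $\eta>0$. On $\{y\ge\eta,\ s\le v\}$, the function $U$ is $C^{2,1}$ with bounded derivatives, because $z$ is bounded below and tends to infinity as $s\downarrow0$.

Let $T$ be the first time at which $N_t\le-\eta$, or $\tau$ if there is none. For $t\le T$, put
$$U_t=U\Big(\max\{N_t,-\eta\}+2\eta,\ v-\int_0^th_s^2ds\Big).$$
By Itô's formula, $U_t$ has drift $\frac12|U_{yy}|(h_t^2U_t^2-\sigma_t^2)$. On $\{\pi_t>U_t\}$, this is at most $C(h_t\pi_t-\sigma_t)^+$, with $C$ independent of $n$. Tanaka's formula then gives
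$$E(\pi_0-U_0)^+\le E(\pi_T-U_T)^++o(1).$$

We have $U_T=1$ unless $\int_0^\tau h_t^2dt<v$ or $\min_tN_t\le-\eta$. The last event has probability at most $EN_\tau^-/\eta$, by Doob's inequality. So the right side tends to zero. By the concavity of $U$ in $y$ and $EN_0^-\to0$,
$$p\le U(EN_0+2\eta+o(1),v)+o(1).$$
Hence $\liminf EN_0+2\eta\ge\sqrt v\,\psi(p)$. Let $\eta\downarrow0$. ∎

Now take a sequence of $(R,n)$-codes meeting one of the two distortion constraints. We may pass to a subsequence attaining the lower limit of $\Lambda/\sqrt n$ and assume $\Lambda=O(\sqrt n)$.

Write $X$ for $X^n$. Let $B_t$ be a standard Brownian motion in $\mathbb R^n$, independent of $(X,W)$, and put $Y_t=X+B_t$. Realize $Y^n$ as $Y_\tau$, and $Z^n$ as $Y_{\tau'}$ with $\tau'>\tau$. If $Z=\emptyset$, omit all terms indexed by $\tau'$ below. For $t>0$, define
$$\lambda_t=\frac1{1+t},\quad\hat X_t=E[X|W,Y_t],\quad a_t=\frac{\hat X_t-\lambda_tY_t}{t\lambda_t},\quad q_t=\frac{|a_t|^2}n,\quad F_t=\log\frac{P(W|Y_t)}{P(W)}.$$
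The gradient of $F_t$ with respect to $Y_t$ is $\lambda_ta_t$. For fixed $t$, each of $X,Y_t,\hat X_t,a_t$ satisfies $E|\cdot|^4=O(n^2)$. The derivatives of $\hat X_t$ are multiples of posterior cumulants and have all moments, which justifies the calculus below.

Write $\langle\xi,\zeta\rangle=\xi\cdot\zeta/n$, and write $A\approx A'$ if $A-A'\to0$ in $L^1$.

*Step 1: Inner products.* Let $C_u=\operatorname{Cov}(X|W,Y_u)$. The Jacobian of $\hat X_u$ is $C_u/u$. Gaussian integration by parts in $B_u$ gives
$$E\big[|X-\hat X_u|^2(|B_u|^2-nu)\big]=u^2E\,\nabla^2|X-\hat X_u|^2=2E\|C_u\|_F^2,$$
because $(X-\hat X_u)\cdot\nabla^2\hat X_u$ has mean zero. By Cauchy–Schwarz, $E\|C_u\|_F^2=O(n^{3/2})$. Hence
$$E\langle X-\hat X_u,a_u\rangle^2=n^{-2}E[a_u^{\mathsf T}C_ua_u]=O(n^{-1/4}).\tag{7}$$

Fix $0<t<u$. We have $\hat X_t=E[X|W,Y_t,Y_u]$. Also, $Y_t$ equals $(1-t/u)X+(t/u)Y_u$ plus a Brownian bridge term independent of $(W,X,Y_u)$. By (7) and Jensen's inequality, in an inner product with $a_u$ we may therefore replace $\hat X_t$, $Y_t$ and $a_t$ by their conditional means given $(W,Y_u)$, up to $\approx$. These means satisfy
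$$\lambda_tE[Y_t|W,Y_u]=\lambda_uY_u+(\lambda_t-\lambda_u)a_u,\qquad E[a_t|W,Y_u]=a_u.\tag{8}$$

Next, $t\lambda_tY_t\cdot a_t$ is the conditional mean of $Y_t\cdot(X-\lambda_tY_t)$, which is a centered i.i.d. sum. So $Y_t\cdot a_t=O(\sqrt n)$ in $L^2$. Since $B_u-B_t$ is independent of $a_t$, we obtain
$$\begin{gathered}\langle Y_t,a_t\rangle\approx0,\qquad\langle Y_u,a_t\rangle\approx0,\\ \langle a_t,a_u\rangle\approx q_u,\qquad\lambda_t\langle Y_t,a_u\rangle\approx(\lambda_t-\lambda_u)q_u.\end{gathered}\tag{9}$$

*Step 2: The rate constraint.* The density $f_s$ of $Y_s$ given $W$ solves the heat equation. Thus $\log f_s(Y_s)$ has Itô drift $\nabla^2f_s/f_s-\frac12|\nabla\log f_s|^2$. Here $\nabla\log f_s=\lambda_s(a_s-Y_s)$, and
$$\nabla^2f_s/f_s=s^{-2}E\big[|B_s|^2-ns\,\big|\,W,Y_s\big]=O(\sqrt n)\quad\text{in }L^2.$$
The martingale term is also $O(\sqrt n)$ in $L^2$. Subtract the same formula for the unconditional density. For fixed $0<t<u$, this gives
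$$F_t-F_u=\frac n2\int_t^u\lambda_s^2q_s\,ds+O(\sqrt n)\quad\text{in }L^1.\tag{10}$$

Now $F_t-F_\tau\le-\log P(W|Y_\tau)$, and the right side exceeds $nR+\sqrt n$ with probability at most $e^{-\sqrt n}$. So for each fixed $t\in(0,\tau)$,
$$\int_t^\tau\lambda_s^2q_s\,ds\le2R+o_P(1).\tag{11}$$
Moreover, $E(F_\tau-F_{\tau'})=\Lambda=O(\sqrt n)$, and $Eq_s$ is nonincreasing by (8). Hence (10) also gives
$$Eq_{\tau'}\to0.\tag{12}$$

*Step 3: Comparison with a Gaussian description.* Define $\kappa>1$ and $\bar q_t=1/(\kappa-\lambda_t)$ by
$$\int_0^\tau\lambda_t^2\bar q_t\,dt=\log\frac{\kappa-\lambda}{\kappa-1}=2R.$$
Then $\bar q:=\bar q_\tau=(1-e^{-2R})/D_0$. Put $\kappa_t=\min\{\lambda_t+1/q_t,\,2\kappa\}$, so that $(\kappa_t-\lambda_t)q_t\le1$.

For $t<u$, let $\xi=(\kappa_t-\lambda_t)a_t+\lambda_tY_t-\lambda_uY_u$. By (9) and the law of large numbers,
$$\langle\xi,a_u\rangle\approx(\kappa_t-\lambda_u)q_u,\qquad\langle\xi,\xi\rangle\le\kappa_t-\lambda_u+o_P(1).$$
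Cauchy–Schwarz gives $(\kappa_t-\lambda_u)q_u\le1+o_P(1)$. Either $\kappa_u=2\kappa\ge\kappa_t$, or $1/q_u\le2\kappa$ and we may divide by $q_u$. Since the $\kappa_t$ are bounded,
$$E(\kappa_t-\kappa_u)^+\to0\qquad(t<u).\tag{13}$$

Convexity of the reciprocal gives $q_t\ge\bar q_t-\bar q_t^{\,2}(\kappa_t-\kappa)$. This also holds when $\kappa_t=2\kappa$, since the right side is then negative. Put $\omega_t=\lambda_t^2\bar q_t^{\,2}$, which is positive, bounded and decreasing. Substitute the inequality into (11) and let the lower endpoint tend to zero. As $\omega_t(\kappa_t-\kappa)$ is bounded, we get
$$\int_0^\tau\omega_t(\kappa_t-\kappa)\,dt\ge-o_P(1).$$
On the other hand, with all integrals over $[0,\tau]$,
$$\tau\!\int\!\omega_t(\kappa_t-\kappa)dt-\int\!\omega_tdt\int\!(\kappa_t-\kappa)dt=\iint_{t<u}(\omega_t-\omega_u)(\kappa_t-\kappa_u)\,dt\,du.$$
The right side is at most $o_P(1)$, by (13) and dominated convergence. Therefore
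$$\int_0^\tau\kappa_t\,dt\ge\tau\kappa-o_P(1).\tag{14}$$
Using (13) again with $u=\tau$ gives $\kappa_\tau\ge\kappa-o_P(1)$. Hence
$$q_\tau\le\bar q+o_P(1).\tag{15}$$

*Step 4: The distortion constraint.* We have $X-\lambda Y_\tau=(X-\hat X_\tau)+D_0a_\tau$. By (7),
$$|X-\hat X_\tau|^2/n\approx D_0-D_0^2q_\tau.$$
Note also that $D=D_0-D_0^2\theta\bar q$.

Under the average constraint, it follows that $\liminf Eq_\tau\ge\theta\bar q$. In this case set $(q^*,p)=(\bar q,\theta)$.

Under the excess distortion constraint, let $\zeta$ be the unit vector from $\hat X_\tau$ toward the decoder's output, or zero if the two coincide. The decoder's squared error is at least $|X-\hat X_\tau|^2-((X-\hat X_\tau)\cdot\zeta)^2$. The subtracted term has mean at most $E\|C_\tau\|_F=o(n)$. So $q_\tau\ge\theta\bar q-o_P(1)$ on an event of probability at least $1-\epsilon$. In this case set $(q^*,p)=(\theta\bar q,1-\epsilon)$.

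In both cases,
$$\liminf E\min\{q_\tau/q^*,1\}\ge p,\tag{16}$$
where the first case uses (15) and $Eq_\tau^2=O(1)$.

*Step 5: The martingales.* Let $\mathcal F_t=\sigma(W,X,B_s:s\le t)$ and $F=F_\tau-F_{\tau'}$. For $t\le\tau$, put
$$N_t=\frac{E[F|\mathcal F_t]}{\sqrt n},\qquad\pi_t=E\big[\min\{q_\tau/q^*,1\}\,\big|\,\mathcal F_t\big].$$
Both are continuous martingales. We have $EN_0=\Lambda/\sqrt n$, and $EN_\tau^-\to0$ because $Ee^{-F}\le1$.

For smooth $f$ such that $f(B_u)$ and $\nabla f(B_u)$ are square integrable, the Clark–Ocone formula [19] states that $dE[f(B_u)|\mathcal F_t]=E[\nabla f(B_u)|\mathcal F_t]\cdot dB_t$ for $t\le u$. Applying it conditionally on $(W,X)$ gives
$$\sigma_t=n^{-1/2}\big|E[\lambda a_\tau-\lambda_{\tau'}a_{\tau'}\,|\,\mathcal F_t]\big|.$$
By (12), the term in $a_{\tau'}$ contributes $o_P(1)$.

Fix $t\in(0,\tau)$ and define the $\mathcal F_t$-measurable quantities
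$$\xi_t=(\kappa_t-\lambda_t)a_t+(\lambda_t-\lambda)Y_t,$$
$$c_t=\kappa_t-\lambda_t+\frac{(\lambda_t-\lambda)^2}{\lambda_t}=\kappa_t-2\lambda+\lambda^2(1+t).$$
For this $t$, the variable $c_t$ is bounded and bounded away from zero. By (9),
$$\langle\xi_t,a_\tau\rangle\approx c_tq_\tau,\qquad\langle\xi_t,\xi_t\rangle\le c_t+o_P(1).$$
Condition the first relation on $\mathcal F_t$ and apply Cauchy–Schwarz. With $h_t=\lambda q^*\sqrt{c_t}$, we get
$$\sigma_t\ge\lambda\sqrt{c_t}\,E[q_\tau|\mathcal F_t]-o_P(1)\ge h_t\pi_t-o_P(1).$$
Since $h_t\pi_t$ is uniformly bounded, dominated convergence gives $E\int_0^\tau(h_t\pi_t-\sigma_t)^+dt\to0$.

Finally, (14) and $\kappa=\lambda+1/\bar q$ give
$$\int_0^\tau c_t\,dt\ge\frac{\tau}{\bar q}-\frac{D_0^2}2-o_P(1).$$
Since $x_R=\lambda D_0\bar q$, this reads
$$\int_0^\tau h_t^2\,dt\ge(q^*/\bar q)^2\,\mathsf V(R)-o_P(1).$$
Together with (16), this verifies the hypotheses of Lemma 4 for every positive $v<(q^*/\bar q)^2\mathsf V(R)$. Hence
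$$\liminf\frac\Lambda{\sqrt n}\ge\frac{q^*}{\bar q}\sqrt{\mathsf V(R)}\,\psi(p).$$
The two choices of $(q^*,p)$ give the lower bounds in (2) and (3). ∎
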